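# The Price of Augmentation Overlaps: Exact Sample Complexity of Weighted Augmentation Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmentation Component Analysis (ACA) embeds $N$ samples so as to preserve a weighted distance between their distributions over $L$ possible views. It works from sampled views and avoids estimating the $N\times L$ augmentation matrix. We determine how much any method can save in this way when the augmentation is arbitrary and accessible only by sampling. Fix $\varepsilon\in(0,1)$ and let $L\to\infty$ with $2\le N<L$. If all samples are augmented equally often, estimating every squared distance within $\varepsilon$ takes

$$(1+o(1))\,\frac{\pi/4-\arctan\varepsilon}{2\varepsilon}\cdot\frac{NL}{\log L}$$

views in the worst case, and an explicit estimator attains this number. Adaptive sampling changes only the constant, which we also determine when $N\ge\log^{17}L$. The lower bounds hold for augmentations of rank at most three, on which ACA with embedding size $k\ge3$ promises exact distances. They therefore limit every finite-sample version of its almost isometry theorem for natural data.

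## 1 Introduction

Contrastive learning obtains its supervision from data augmentation. Han, Ye and Zhan (2023) describe each sample by the distribution of its views and compare samples through a weighted distance between these distributions. Their method, ACA, comes with an almost isometry guarantee: for a universal encoder that minimizes the population loss, the $k$-dimensional embedding loses at most $2\sigma_{k+1}^2$ in each squared distance (their Theorem 4.3).

The motivation for ACA is that the augmentation matrix has too many entries to estimate, whereas drawing a view is cheap. This leaves open how many views must be drawn before the guarantee can hold. Learning every row of the matrix to a fixed accuracy takes on the order of $NL$ views. Can a method that only preserves distances do much better?

We show that, in the worst case, it can save a factor of order $\log L$ and no more. We also find the leading constant as a function of the accuracy. Write the expected number of occurrences of a view as $z^2$. To first order, the quantities that can be estimated are the functions of $z$ with frequencies at most $2\sqrt{\log L}$. For the distance used by ACA, the resulting approximation problems have elementary solutions.

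Our contributions, all as $L\to\infty$ with $2\le N<L$ and $L^{-1+\delta}\le\varepsilon\le1-\delta$ for a fixed $\delta>0$, are:

- We determine the sample complexity up to a factor $1+o(1)$ when all samples are augmented equally often, as in training by epochs.
- We do the same for adaptive sampling when $N\ge\log^{17}L$. As $\varepsilon\to0$, adaptivity saves exactly the factor $\pi e^2/4\approx5.8$.
- We transfer both lower bounds to embeddings of any size $k\ge3$. PCA of our estimator gives an embedding with the optimal order of views.

## 2 Related Work

**Augmentation Overlap.** HaoChen et al. (2021) analyze contrastive learning through the spectrum of the augmentation graph, with finite-sample bounds that depend on the complexity of the encoder class. Wang et al. (2022) relate overlap to downstream accuracy. Saunshi et al. (2022) show that analyses which ignore the encoder class can be vacuous when overlaps are absent. Their obstruction already occurs for the population loss. Ours is statistical: the population solution is exact, but no procedure can find it from too few views.

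**Estimating Functionals on Large Alphabets.** The closest work concerns entropy, support size and divergences. Valiant and Valiant (2011; 2017) established the order $L/\log L$ for such quantities, including the distance between two unknown distributions. Jiao et al. (2015) and Wu and Yang (2016; 2019) obtained optimal rates through polynomial approximation and moment matching, building on Lepski et al. (1999). Han, Jiao and Weissman (2020) treated several divergences. For $N=2$ our distance is the triangular discrimination, so this literature already leads one to expect the order $L/\log L$.

We borrow from these works Poissonization, estimators that sum over symbols, and lower bounds from two priors. Polyanskiy and Wu (2019) developed the duality between the last two and its analysis by complex variables. These results determine sample complexities up to constant factors. Cai and Low (2011) obtained a sharp constant for a nonsmooth functional of bounded Gaussian means. We know of no earlier exact constant for a divergence in the $L/\log L$ regime.

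**Entire Functions of Exponential Type.** Our extremal functions have the classical Bernstein–Szegő form, and the best approximation of $1/(\gamma^2+y^2)$ in Lemma B.2 is classical (see Akhiezer, 1956). The dual measures are relatives of the Riesz interpolation formula. What we add is a reduction to such problems that loses no constant, and their solution for augmentation distances.

## 3 Notations

The natural samples are $1,\dots,N$, and views belong to a set of size $L$. Sample $a$ produces view $x$ with probability $p_a(x)$, and $A$ is the matrix of these probabilities. Put $d_x=\sum_ap_a(x)$, and omit views with $d_x=0$ from all sums. Let $q_x=(p_a(x)/d_x)_a$ be the posterior of $x$. With $\hat A=A\operatorname{diag}(d_x)^{-1/2}$, the matrix

$$W=\hat A\hat A^\top=\sum_xd_x\,q_xq_x^\top$$

has eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$, extended by zeros. The squared weighted augmentation distance is

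$$\Delta_{ab}=\sum_x\frac{(p_a(x)-p_b(x))^2}{d_x}=(e_a-e_b)^\top W(e_a-e_b)\in[0,2].$$

A procedure knows $N$ and the set of views, and may request independent draws from the $p_a$. It is **$\varepsilon$-accurate** if, for every $A$, it estimates all $\Delta_{ab}$ within $\varepsilon$ with probability at least $2/3$. Let $B_{\rm unif}$ be the least total number of draws of such a procedure that draws a fixed, equal number from every sample. Let $B_{\rm ad}$ be the least total budget when each request may depend on earlier draws.

All asymptotic statements concern sequences with

$$L\to\infty,\qquad 2\le N<L,\qquad L^{-1+\delta}\le\varepsilon\le1-\delta,\tag{1}$$

where $\delta>0$ is fixed. Logarithms are natural. We write $\operatorname{poi}_n(s)=e^{-s}s^n/n!$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the total variation mass of a signed measure, and $C$ is an absolute constant.

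## 4 Learning Augmentation Overlaps from Sampled Views

Suppose that each sample is augmented $\operatorname{Poi}(m)$ times. View $x$ then occurs $n_x\sim\operatorname{Poi}(s_x)$ times, where $s_x=md_x$, independently across views. Given $n_x$, the sources of these occurrences are independent with law $q_x$.

### 4.1 What the Counts Reveal

Two lemmas locate the boundary of what can be estimated. Their proofs are in Appendix A.

**Lemma 4.1 (Low frequencies can be estimated).** *Let $F$ be entire, let $\omega>0$, and let $h(n)$ be the $n$-th derivative of $e^sF(s)$ at $0$. Then $\mathbb E\,h(\operatorname{Poi}(s))=F(s)$ for $s\ge0$, and*

$$|h(n)|\le e\sqrt{n+1}\;e^{\omega^2/8}\max_{|z|^2=n}|F(z^2)|\,e^{-\omega|\operatorname{Im}z|}.$$

**Lemma 4.2 (High frequencies are invisible).** *Let $0<\eta<1/2$ and $\kappa\in\{0,1\}$. Let $\rho$ be a finite signed measure on $[0,\infty)$ with*

$$\int(1-\cos\xi\sqrt\mu)\,d\rho(\mu)=\kappa\xi^2/2\qquad(|\xi|\le1-\eta).\tag{2}$$

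*Then, for all $\omega\ge1$ and $n\ge0$,*

$$\left|\int\big(\operatorname{poi}_n(\mu/\omega^2)-\operatorname{poi}_n(0)\big)d\rho-\frac{\kappa}{\omega^2}\operatorname{poi}_n'(0)\right|\le C(1+\|\rho\|)\,e^{-(1-\eta)^2\omega^2/8}.$$

The same exponent $\omega^2/8$ appears in both lemmas. Averaging over $L$ views reduces noise by $\sqrt L$, so the boundary lies at $\omega^2=4\log L$.

### 4.2 Uniform Sampling

**The estimator.** Put $M_x=q_xq_x^\top-\frac12\operatorname{diag}q_x$. Since $\sum_xd_x\operatorname{diag}q_x=I$,

$$W=\tfrac12I+\frac1m\sum_xs_xM_x.$$

When $n_x\ge2$, let $T_x$ be the average of

$$K(a,b)=\tfrac12(e_ae_b^\top+e_be_a^\top)-\tfrac14(e_ae_a^\top+e_be_b^\top)$$

over all pairs of distinct occurrences of $x$, where $a,b$ are their sources. Its conditional mean is $M_x$. When $n_x\le1$, put $T_x=0$. Our estimator is

$$\hat W=\tfrac12I+\frac1m\sum_x\big(n_x-h(n_x)\big)T_x.\tag{3}$$

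The weights $h$ come from Lemma 4.1 and the explicit function (6) below. They use repeated views to compensate for views that occur only once.

**Theorem 4.3 (Exact complexity of uniform sampling).** *Under (1),*

$$B_{\rm unif}=(1+o(1))\,c_{\rm unif}(\varepsilon)\frac{NL}{\log L},\qquad c_{\rm unif}(\varepsilon)=\frac{\pi/4-\arctan\varepsilon}{2\varepsilon}.$$

*The estimator (3) attains the upper bound, and with probability $1-o(1)$ also satisfies $\|\hat W-W\|\le\varepsilon$. The lower bound holds for the single distance $\Delta_{12}$ and for augmentations of rank at most three.*

The proof is in Appendix C. In the hard instances, each view of samples 1 and 2 is either private to one of them or shared equally. A view seen once looks the same in both cases. We choose the view probabilities so that exchanging the two types also leaves the statistics of repeated views almost unchanged.

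### 4.3 Adaptive Sampling

Only two samples matter in those instances, so one might hope to save a factor $N$ by concentrating on the difficult samples. The denominator $d_x$ prevents this. Even when $p_1$ and $p_2$ are known, each other sample can place mass of order $1/N$ on their views, and together these masses change $\Delta_{12}$.

**Theorem 4.4 (Exact complexity of adaptive sampling).** *Let*

$$c_{\rm ad}(\varepsilon)=\begin{cases}\dfrac1{2e^2\varepsilon},&\varepsilon\le e^{-2},\\[2mm]\dfrac18\log^2(1/\varepsilon),&\varepsilon\ge e^{-2}.\end{cases}$$

*Under (1), if $N\ge\log^{17}L$, then*

$$B_{\rm ad}=(1+o(1))\,c_{\rm ad}(\varepsilon)\frac{NL}{\log L}.$$

*For the lower bound, $N\to\infty$ can replace $N\ge\log^{17}L$. That bound holds for $\Delta_{12}$ alone, with $p_1,p_2$ known and $A$ of rank at most three.*

The proof is in Appendix D.

### 4.4 Consequences for Almost Isometry

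Say that vectors $g_1,\dots,g_N\in\mathbb R^k$ meet the ACA guarantee **with slack $\varepsilon$** if

$$\Delta_{ab}-2\sigma_{k+1}^2-\varepsilon\le\|g_a-g_b\|_2^2\le\Delta_{ab}+\varepsilon\qquad\text{for all }a,b.$$

Slack zero is the conclusion of Han, Ye and Zhan, after the linear change of coordinates that makes their Mahalanobis distance Euclidean.

**Corollary 4.5 (Almost isometry from samples).** *Assume (1).*

1. *Let $k\ge3$. A procedure that achieves slack $\varepsilon$ with probability at least $2/3$ for every $A$ obeys the lower bound of Theorem 4.3 if it samples uniformly. It obeys that of Theorem 4.4 if it samples adaptively and $N\to\infty$.*
2. *With the budget of Theorem 4.3, PCA of $\hat W$ achieves slack $3\varepsilon$ for all $k$, with probability $1-o(1)$.*

The proof is in Appendix E.

## 5 A Comparison of Budgets

The table evaluates the two constants, that is, the budgets in units of $NL/\log L$.

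| Accuracy $\varepsilon$ | Uniform | Adaptive |
|---|---|---|
| $0.5$ | $0.322$ | $0.060$ |
| $0.1$ | $3.43$ | $0.677$ |
| $0.01$ | $38.8$ | $6.77$ |
| $\varepsilon\to0$ | $\sim\pi/(8\varepsilon)$ | $1/(2e^2\varepsilon)$ |

The correction in (3) is needed. Suppose ACA is solved exactly, with a universal encoder and $k\ge N$, on the empirical distributions of $m$ stored views per sample. It then returns the empirical distances. Let $N=2$, with both samples uniform on all $L$ views, so that $\Delta_{12}=0$. The expected fraction of one sample's draws that also occur for the other is at most $m/L$. For fixed $\varepsilon$, the budget of Theorem 4.3 has $m=o(L)$, so the empirical squared distance tends to $2$, the largest possible error.

## 6 Conclusion

For arbitrary augmentations and fixed accuracy, preserving weighted augmentation distances is only a logarithmic factor cheaper than learning the augmentation matrix. We found the exact constants for uniform sampling and, when $N\ge\log^{17}L$, for adaptive sampling. Any larger saving must come from assumptions on the augmentation, such as its compatibility with a restricted encoder class. For embeddings we determined the order of the budget but not its constant.

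## A Proof of Lemmas 4.1 and 4.2

**Lemma 4.1.** The expectation identity is the Taylor expansion of $e^sF(s)$. The bound is immediate for $n=0$. For $n\ge1$, use Cauchy's estimate on $|s|=n$. Writing $s=z^2$ and $t=|\operatorname{Im}z|$, we have $\operatorname{Re}s=n-2t^2$. The claim follows from $n!\le e\sqrt n\,(n/e)^n$ and $\omega t-2t^2\le\omega^2/8$. ∎

**Lemma 4.2.** Fourier inversion gives $\operatorname{poi}_n(z^2)=\int_{\mathbb R}\varphi_n(\xi)\cos(\xi z)\,d\xi$, where

$$\varphi_n(\xi)=\frac{(-1)^n}{2\sqrt\pi\,4^nn!}H_{2n}(\xi/2)\,e^{-\xi^2/4}$$

and $H_j$ is the Hermite polynomial. Cramér's inequality states that $|H_j(t)|\le1.09\sqrt{2^jj!}\,e^{t^2/2}$ (Abramowitz and Stegun, 22.14.17). Since $(2n)!\le4^nn!^2$, it gives $|\varphi_n(\xi)|\le e^{-\xi^2/8}$. Also $\operatorname{poi}_n'(0)=-\frac12\int\xi^2\varphi_n$. The quantity to be bounded therefore equals

$$\int\varphi_n(\xi)\left[\frac{\kappa\xi^2}{2\omega^2}-\int\Big(1-\cos\frac{\xi\sqrt\mu}{\omega}\Big)d\rho\right]d\xi.$$

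The bracket vanishes for $|\xi|\le(1-\eta)\omega$. Elsewhere its modulus is at most $\xi^2/\omega^2+2\|\rho\|$. Integrating the Gaussian tail finishes the proof. ∎

## B Two Extremal Problems

For $\gamma>0$, define

$$\begin{aligned}P(y)&=(\gamma^2-y^2)\cos y-2\gamma y\sin y,\\Q(y)&=(\gamma^2-y^2)\sin y+2\gamma y\cos y,\\R(y)&=\gamma\cos y-y\sin y.\end{aligned}$$

Then $P\pm iQ=(\gamma\pm iy)^2e^{\pm iy}$. For real $y$,

$$P+iQ=(\gamma^2+y^2)e^{i\Theta(y)},\qquad\Theta(y)=y+2\arctan(y/\gamma).$$

Off the real axis, $|P+iQ|\ne|P-iQ|$. Hence the zeros of $Q$ are exactly the real points $y_j$ with $\Theta(y_j)=j\pi$, $j\in\mathbb Z$. At these points $(\gamma+iy_j)e^{iy_j}=(-1)^j(\gamma-iy_j)$, and

$$P(y_j)=(-1)^j(\gamma^2+y_j^2),\quad Q'(y_j)=(-1)^j(\gamma^2+y_j^2+2\gamma),\quad R(y_j)=(-1)^j\gamma.\tag{4}$$

All contour integrals below are over the squares with corners $(\pm1\pm i)(n+\frac12)\pi$, with $n\to\infty$. On large squares $|\sin y|\ge e^{|\operatorname{Im}y|}/3$, and so $|Q(y)|\ge|y|^2e^{|\operatorname{Im}y|}/4$.

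**Lemma B.1.** *For $0<\varepsilon<1$, put*

$$\theta=\theta(\varepsilon)=\frac\pi2-2\arctan\varepsilon,\quad\gamma=\frac\theta\varepsilon=4c_{\rm unif}(\varepsilon),\quad\beta=\frac{2\theta}{\gamma^2+\theta^2+2\gamma},\quad\alpha=\beta(\gamma^2+\theta^2).$$

*Then $\alpha/(2\gamma)+\beta=\varepsilon$, and the following hold.*

*(a) The entire function $\Phi(\mu)=-\beta P(\sqrt{\mu+\theta^2})$ has $\Phi(0)=0$ and $\Phi'(0)=1$. It satisfies*

$$|\Phi(\mu)|\le\alpha+\beta\mu\quad(\mu\ge0),\qquad|\Phi(z^2)|\le2(\pi+|z|^2)e^{|\operatorname{Im}z|}\quad(z\in\mathbb C).$$

*(b) There is a signed measure $\rho$ on $(0,\infty)$ with $\int(1-\cos\xi\sqrt\mu)\,d\rho=\xi^2/2$ for $|\xi|\le1$, and*

$$\int\mu\,d\rho=1,\qquad\|\rho\|=\frac1{2\theta},\qquad\int\mu\,d|\rho|=\frac1\varepsilon.$$

*Proof.* The first identity is direct, as are $\alpha\le\pi$ and $\beta\le1$. The parameters are chosen so that $\Theta(\theta)=\pi/2$. Hence

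$$P(\theta)=0,\quad P'(\theta)=-(\gamma^2+\theta^2+2\gamma),\quad Q(\theta)=\gamma^2+\theta^2,\quad Q'(\theta)=2\theta.$$

(a) The function $\Phi$ is entire because $P$ is even. Its value and derivative at $0$ follow from the last display. The real bound follows from $|P(y)|\le\gamma^2+y^2$. For the complex bound, use $|P(y)|\le2(\gamma^2+|y|^2)e^{|\operatorname{Im}y|}$ and $|\operatorname{Im}\sqrt{z^2+\theta^2}|\le|\operatorname{Im}z|$. The latter follows from the identity $2(\operatorname{Im}\sqrt\zeta)^2=|\zeta|-\operatorname{Re}\zeta$.

(b) Let $G$ be entire, with $G(0)=0$ and $|G(y^2-\theta^2)|=O((1+|y|^2)e^{|\operatorname{Im}y|})$. The odd function

$$\frac{y^2\,G(y^2-\theta^2)}{(y^2-\theta^2)^2\,Q(y)}$$

is $O(|y|^{-2})$ on the squares, so its residues sum to zero. It is regular at $0$, and its residue at each of $\pm\theta$ is $\theta G'(0)/(2Q(\theta))$. With $\mu_j=y_j^2-\theta^2>0$ for $j\ge1$, we obtain

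$$G'(0)=\sum_{j\ge1}w_jG(\mu_j),\qquad w_j=-\frac{2Q(\theta)\,y_j^2}{\theta\,\mu_j^2\,Q'(y_j)}.\tag{5}$$

By (4), $w_j$ has sign $(-1)^{j+1}$ and size $O(j^{-4})$. Let $\rho=\sum_jw_j\delta_{\mu_j}$. The choices $G=1-\cos\xi\sqrt\mu$ and $G=\mu$ give the first two claims.

Next take $G(y^2-\theta^2)=\Psi(y)$, where

$$\Psi(y)=\frac{\theta^2}{\gamma^2+\theta^2}\,\frac{Q(y)}y-R(y).$$

From $(\gamma+i\theta)e^{i\theta}=\theta+i\gamma$ we get $R(\theta)=\theta$ and $R'(\theta)=-\gamma-\sin\theta$. The first term of $\Psi$ has value $\theta$ at $\theta$, and its derivative there is $(\theta^2-\gamma^2)/(\gamma^2+\theta^2)=-\sin\theta$. Thus $\Psi(\theta)=0$ and $\Psi'(\theta)=\gamma$, so $G'(0)=\gamma/(2\theta)$. Since $\Psi(y_j)=(-1)^{j+1}\gamma$ for $j\ge1$, equation (5) gives $\|\rho\|=1/(2\theta)$.

Finally, $\Phi(\mu_j)=(-1)^{j+1}(\alpha+\beta\mu_j)$. Taking $G=\Phi$ gives $\alpha\|\rho\|+\beta\int\mu\,d|\rho|=1$, and therefore $\int\mu\,d|\rho|=\gamma/\theta=1/\varepsilon$. ∎

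**Lemma B.2.** *Let $\gamma>0$.*

*(a) There is an even entire function $\Phi_\gamma$ with $|\Phi_\gamma(y)|\le\frac32e^{|\operatorname{Im}y|}$ on $\mathbb C$ and*

$$\left|\Phi_\gamma(y)-\frac{\gamma^2}{\gamma^2+y^2}\right|\le\frac{e^{-\gamma}}2\qquad(y\in\mathbb R).$$

*(b) There is a signed measure $\rho$ on $[0,\infty)$ with $\int\cos(\xi\sqrt\mu)\,d\rho=0$ for $|\xi|\le1$, and*

$$\|\rho\|=\frac1\gamma,\qquad\int\frac{d\rho}{\gamma^2+\mu}=\frac{e^{-\gamma}}{2\gamma^3}.$$

*Proof.* We have $P(i\gamma)=2\gamma^2e^\gamma$ and $Q(i\gamma)=2i\gamma^2e^\gamma$.

(a) Take $\Phi_\gamma=(\gamma^2-\frac12e^{-\gamma}P)/(\gamma^2+y^2)$. It is entire, has exponential type at most one, and satisfies the error bound. An entire function of type at most one that is bounded by $M$ on $\mathbb R$ is bounded by $Me^{|\operatorname{Im}y|}$ on $\mathbb C$ (Boas, 1954, Theorem 6.2.4). Here $M=3/2$.

(b) Take $\rho=\sum_{j\in\mathbb Z}\delta_{y_j^2}/Q'(y_j)$. Summing the residues of $\cos(\xi y)/Q(y)$ gives the first claim. Summing those of $1/((\gamma^2+y^2)Q(y))$ gives the last. On the squares, $R/Q=1/y+O(|y|^{-2})$, so the residues of $R/Q$ sum to $1$. By (4), this sum is $\gamma\|\rho\|$. ∎

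## C Proof of Theorem 4.3

In this appendix and the next, $m$ is of order $L/(\varepsilon\log L)$. With probability $1-o(1)$, all $N$ Poisson sample sizes lie within $m^{2/3}$ of $m$. We may therefore pass between fixed and Poisson sample sizes at the cost of a factor $1+o(1)$ in the budget.

### C.1 Fluctuations

**Lemma C.1.** *Let $\mathcal V$ be a fixed set of views, $h$ a bounded function, and $m\ge\log L$. Then $Y=\sum_{x\in\mathcal V}(n_x-h(n_x))T_x$ satisfies*

$$\mathbb E\|Y-\mathbb EY\|\le C\sqrt{m\log L}+\sqrt L\,(1+\|h\|_\infty).$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). For independent centered symmetric $N\times N$ matrices $X_i$ with $\|X_i\|\le r$ and $\|\sum\mathbb EX_i^2\|\le v$, it states that

$$\mathbb E\Big\|\sum X_i\Big\|\le\sqrt{2v\log(2N)}+\tfrac13r\log(2N).$$

Note that $\|K\|_F\le1$ and $K(a,b)^2\preceq e_ae_a^\top+e_be_b^\top$. For independent sources with law $q_x$, this gives $M_x^2\preceq\mathbb EK^2\preceq2\operatorname{diag}q_x$.

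Put $Z_x=\mathbf 1_{n_x=1}M_x+h(n_x)T_x$. With sums over $\mathcal V$,

$$Y-\mathbb EY=\sum n_x\mathbf 1_{n_x\ge2}(T_x-M_x)+\sum(n_x-s_x)M_x-\sum(Z_x-\mathbb EZ_x).$$

By independence, the third sum has mean squared Frobenius norm at most $L(1+\|h\|_\infty)^2$.

For the second sum, $\sum s_xM_x^2\preceq2mI$. Approximate each Poisson variable by a sum of Bernoulli variables and apply Bernstein's inequality. The expected norm is at most $C\sqrt{m\log L}$. The same argument with $\operatorname{diag}q_x$ in place of $M_x$ shows that $V=\|\sum n_x\operatorname{diag}q_x\|$ has $\mathbb EV\le Cm$.

For the first sum, condition on the counts. The matrix $T_x$ is the average, over orderings of the occurrences, of the mean of $K$ on $\lfloor n_x/2\rfloor$ disjoint pairs. By Jensen's inequality it suffices to treat one fixed pairing for each view. The resulting centered summands are independent and have weights $n_x/\lfloor n_x/2\rfloor\le3$. Bernstein's inequality applies with $r=6$ and $v=9V$. Averaging over the counts gives $C\sqrt{m\log L}$. ∎

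### C.2 Upper Bound

Fix a small $\eta>0$. With the notation of Lemma B.1, set

$$\omega^2=\frac{4(1-\eta)\log L}{(1+4\eta)^2},\qquad m=\frac{\gamma L}{\omega^2},\qquad F(s)=\frac{\Phi(\omega^2s)}{\omega^2}\left(\frac{\sin\eta\omega\sqrt s}{\eta\omega\sqrt s}\right)^4.\tag{6}$$

Let $h$ be given by Lemma 4.1. For $|z|^2=n\ge1$ and $\omega\ge1$,

$$|F(z^2)|\le\frac{2(\pi+n)}{\eta^4n^2}\,e^{(1+4\eta)\omega|\operatorname{Im}z|}.$$

Thus $\|h\|_\infty=O(L^{(1-\eta)/2})$. By Lemma C.1 and $\varepsilon L\ge L^\delta$,

$$\mathbb E\|\hat W-\mathbb E\hat W\|=O\big(\sqrt{\varepsilon/L}\,\log L+\varepsilon L^{-\eta/2}\log L\big)=o(\varepsilon).$$

Since $F(0)=0$ and $F'(0)=1$, we have $h(0)=0$ and $h(1)=1$. So $n-h(n)$ vanishes whenever $T_x$ was set to zero, and

$$W-\mathbb E\hat W=\frac1m\sum_xF(s_x)M_x.$$

Now $|F(s)|\le\alpha/\omega^2+\beta s$ for $s\ge0$. Also $|v^\top M_xv|\le\frac12\sum_aq_x(a)v_a^2$, because $0\le(q_x^\top v)^2\le\sum_aq_x(a)v_a^2$. Using $\sum_xs_xq_x(a)=m$, we obtain

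$$|v^\top(W-\mathbb E\hat W)v|\le\frac{\alpha}{2\gamma}\|v\|_\infty^2+\frac\beta2\|v\|_2^2.$$

This is at most $\varepsilon$ both for $v=e_a-e_b$ and for unit vectors. Hence the distance errors and the operator norm error are at most $(1+o(1))\varepsilon$, with probability $1-o(1)$.

Apply this with $(1-\eta)\varepsilon$ in place of $\varepsilon$. As $\eta\to0$, the ratio $c_{\rm unif}((1-\eta)\varepsilon)/c_{\rm unif}(\varepsilon)$ tends to $1$ uniformly for $\varepsilon\le1-\delta$. The upper bound follows.

### C.3 Lower Bound

Suppose that, along a subsequence and for a fixed $\tau\in(0,1/2)$, an $\varepsilon$-accurate procedure uses at most $(1-2\tau)c_{\rm unif}(\varepsilon)L/\log L$ draws per sample. With probability $1-o(1)$, it can be run on Poisson samples of mean

$$m=(1-\tau)\,c_{\rm unif}(\varepsilon)L/\log L.$$

We may assume $\varepsilon\to\varepsilon_*\in[0,1)$. Put $\theta(0)=\pi/2$ and $c_{\rm unif}(0)=\infty$. Choose a fixed $\varepsilon'\in(0,1)$ with

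$$\theta(\varepsilon')>(1-\tau)\theta(\varepsilon_*),\qquad c_{\rm unif}(\varepsilon')<(1-\tau)c_{\rm unif}(\varepsilon_*).\tag{7}$$

To see that one exists, first take $\varepsilon'$ giving equality in the left condition. Then $\varepsilon'>\varepsilon_*$, so the right condition holds strictly, and we decrease $\varepsilon'$ slightly. Let $\rho$ be the measure of Lemma B.1 for $\varepsilon'$.

**Step 1: damping the tails.** Let $\chi$ be the characteristic function of a smooth even probability density supported in $[-1,1]$. For small $\eta>0$, put $d\rho_\eta=\chi(\eta\sqrt\mu)\,d\rho$. All moments of $|\rho_\eta|$ are finite. The identity

$$\cos(ur)(1-\cos\xi r)=\tfrac12\big(1-\cos(\xi+u)r\big)+\tfrac12\big(1-\cos(\xi-u)r\big)-(1-\cos ur)$$

shows that $\rho_\eta$ satisfies (2) with $\kappa=1$. By dominated convergence, $\|\rho_\eta\|$, $\int\mu\,d\rho_\eta$ and $\int\mu\,d|\rho_\eta|$ tend to their values for $\rho$ as $\eta\to0$. Set

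$$\omega^2=\frac{4(1+\eta)\log L}{(1-\eta)^2},\qquad n_0=\lceil L^{\eta/10}\rceil.$$

The bound of Lemma 4.2 is now $O(L^{-(1+\eta)/2})$.

**Step 2: two random augmentations.** Reserve three views. Give each other view an intensity $s_x$ and a sign, independently, as follows.

- With probability $1-n_0^{-3}$, draw $\mu$ from $|\rho_\eta|/\|\rho_\eta\|$. Put $s_x=\mu/\omega^2$ and take the sign of $\rho_\eta$ at $\mu$.
- Otherwise the view is a *filler*: $s_x$ is uniform on $\{0,\dots,n_0\}$ and the sign is uniform.

Under hypothesis 0, positive views are private and negative views are shared. Under hypothesis 1 the roles are exchanged. A private view has probability $s_x/m$ under a uniformly chosen one of samples 1 and 2, and zero under the other. A shared view has probability $s_x/(2m)$ under each.

Let $U_a/m$ be the mass so assigned to sample $a\in\{1,2\}$. Each of these two samples puts its remaining mass on its own reserved view. All other samples always produce the third reserved view. Thus $A$ has rank at most three.

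The mean $u=\mathbb EU_a$ does not depend on $a$ or on the hypothesis, and

$$u=(1+o(1))\frac{L\int\mu\,d|\rho_\eta|}{2\omega^2\|\rho_\eta\|},\qquad\operatorname{Var}U_a=O(L/\log^2L)=o(m).$$

As $L\to\infty$ and then $\eta\to0$, the ratio $u/m$ tends to $c_{\rm unif}(\varepsilon')/((1-\tau)c_{\rm unif}(\varepsilon_*))<1$. So for small fixed $\eta$, the remaining masses are positive with probability $1-o(1)$. On the exceptional event, use any fixed augmentation of rank one.

**Step 3: the distances differ.** Outside that event, $\Delta_{12}=2-\frac1m\sum_{x\text{ shared}}s_x$. This expression has standard deviation $O(\varepsilon/\sqrt L)$. Half the difference of its means under the two hypotheses is

$$(1+o(1))\frac{L\int\mu\,d\rho_\eta}{2m\omega^2\|\rho_\eta\|}.$$

Divided by $\varepsilon$, this tends to $\theta(\varepsilon')/((1-\tau)\theta(\varepsilon_*))>1$ as $L\to\infty$ and then $\eta\to0$. For small fixed $\eta$, the procedure therefore yields a test with error at most $1/3+o(1)$ under each hypothesis.

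**Step 4: the observations do not differ.** The counts of each view from each sample are sufficient statistics. For an unreserved view, reveal $n_x$, and reveal also whether it is private or shared when $n_x\ge2$. The actual counts can be simulated from this information, because a single occurrence has a uniform source under either type.

Let $\mathbb P_0,\mathbb P_1$ be the two laws of the revealed information. They agree on $n_x=0$ and $n_x=1$. An outcome with $n_x=n\ge2$ has probabilities differing by at most

$$\frac1{\|\rho_\eta\|}\left|\int\operatorname{poi}_n(\mu/\omega^2)\,d\rho_\eta\right|=O(L^{-(1+\eta)/2}),$$

by Lemma 4.2. The fillers give each outcome with $n\le n_0$ probability at least $n_0^{-5}/C$. For $n>n_0$ the differences sum to $O(L^{-2})$, by Markov's inequality and the finiteness of all moments of $|\rho_\eta|$.

Using $(\sqrt p-\sqrt q)^2\le\min\{|p-q|,(p-q)^2/p\}$, the squared Hellinger distance between $\mathbb P_0$ and $\mathbb P_1$ is

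$$O(n_0^6L^{-1-\eta}+L^{-2})=o(1/L).$$

Squared Hellinger distance is subadditive over independent views. Hence the laws of all unreserved counts are at total variation distance $o(1)$.

It remains to treat the reserved views. Given the augmentation, the reserved count of sample $a\in\{1,2\}$ is $\operatorname{Poi}(m-U_a)$. Its Kullback–Leibler divergence from $\operatorname{Poi}(m-u)$ is at most $(U_a-u)^2/(m-u)$, which tends to zero in probability. At a cost $o(1)$ in total variation, these counts can thus be replaced by independent variables with the same law under both hypotheses. The other samples carry no information.

The two experiments are therefore at total variation distance $o(1)$, contradicting Step 3. ∎

## D Proof of Theorem 4.4

### D.1 Lower Bound

Suppose that a budget of $(1-2\tau)c_{\rm ad}(\varepsilon)NL/\log L$ suffices along a subsequence with $\varepsilon\to\varepsilon_*$. Put

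$$B=(1-\tau)c_{\rm ad}(\varepsilon)\frac{NL}{\log L},\quad m=\frac B{N-2},\quad\gamma_*=\min\{2,\log(1/\varepsilon_*)\},\quad\gamma=\sqrt{1-\tau}\,\gamma_*.$$

The definition of $c_{\rm ad}$ gives

$$8\varepsilon\,c_{\rm ad}(\varepsilon)\to\gamma_*^2e^{-\gamma_*},\qquad\liminf8c_{\rm ad}(\varepsilon)\ge\gamma_*^2.\tag{8}$$

Take $\rho$ from Lemma B.2, and define $\rho_\eta,\omega,n_0$ as in Step 1 above. The product formula for cosines gives $\int\cos(\xi\sqrt\mu)\,d\rho_\eta=0$ for $|\xi|\le1-\eta$. So $\rho_\eta$ has total mass zero and first moment zero, and satisfies (2) with $\kappa=0$.

Use $L'=2\lfloor(L-3)/2\rfloor$ ordinary views and three reserved views. Sample 1 gives probability $\gamma^2/(m\omega^2)$ to each view in one half of the ordinary views, and sample 2 does the same on the other half. By (8), each total is below one for large $L$. The remainders go to their respective reserved views. These two distributions are the same under both hypotheses.

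Draw an independent intensity $s_x$ for each ordinary view. With probability $n_0^{-3}$ it is a filler, as before. Otherwise $\omega^2s_x$ has law $2\rho_\eta^+/\|\rho_\eta\|$ under hypothesis 0 and $2\rho_\eta^-/\|\rho_\eta\|$ under hypothesis 1. Samples $3,\dots,N$ share one distribution, which gives probability $s_x/B$ to $x$ and the remainder to the third reserved view. The sum $\sum s_x$ has the same mean $O(L/\log L)=o(B)$ under both hypotheses, and has variance $o(B)$. The construction is therefore valid with probability $1-o(1)$, and $A$ has rank at most three.

The adaptive procedure can be simulated, with probability $1-o(1)$, from $\operatorname{Poi}(B)$ draws of the common distribution. In these draws, view $x$ occurs $\operatorname{Poi}(s_x)$ times. By Lemma 4.2, the two laws of this count differ by $O(L^{-(1+\eta)/2})$ at every $n\ge0$. The Hellinger and reserved-view estimates of Step 4 then show that the experiments are at total variation distance $o(1)$.

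On the other hand,

$$\Delta_{12}=\text{constant}+\frac1{m\omega^2}\sum_{x\text{ ordinary}}\frac{\gamma^4}{\gamma^2+\omega^2s_x}.$$

This has standard deviation $O(\varepsilon/\sqrt L)$, and half the difference of its means is

$$(1+o(1))\frac{L\gamma^4}{m\omega^2\|\rho_\eta\|}\int\frac{d\rho_\eta}{\gamma^2+\mu}.$$

Divide by $\varepsilon$, let $L\to\infty$, and then let $\eta\to0$. By Lemma B.2 and (8), the limit is

$$\frac{\gamma^2e^{-\gamma}}{(1-\tau)\gamma_*^2e^{-\gamma_*}}=e^{\gamma_*-\gamma}>1.$$

For small fixed $\eta$, the procedure would thus distinguish the hypotheses, a contradiction.

### D.2 Upper Bound

Write $\ell=\log L$. Fix $\tau>0$ and then $\eta>0$ with $(1+\tau)(1-\eta)>1$. Put

$$m=(1+\tau)c_{\rm ad}(\varepsilon)L/\ell,\qquad\omega^2=4(1-\eta)\ell.$$

Each of the four stages uses fresh draws. The assertions about their outcomes hold with probability $1-o(1)$.

**Stage 1: find the light views.** Draw $\operatorname{Poi}(m/\ell)$ views from every sample. Call $x$ *light* if it occurs at most $\ell^2$ times in total, and *heavy* otherwise. By Chernoff and union bounds, light views have $md_x\le2\ell^3$ and heavy views have $md_x\ge\ell^3/2$. In particular, $\sum_{x\text{ light}}d_x=O(\varepsilon\ell^4)$.

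**Stage 2: find the samples that produce them.** Draw another $\operatorname{Poi}(m/\ell)$ views from every sample. Let $J$ contain the samples with more than $m\varepsilon/\ell^2$ light draws. This threshold has order $L/\ell^3$. Hence samples in $J$ have light mass at least $\varepsilon/(2\ell)$, and the others have light mass at most $2\varepsilon/\ell$. It follows that $|J|=O(\ell^5)$.

**Stage 3: learn those samples.** For $a\in J$, let $\hat p_a$ be the empirical distribution of $\lceil m\ell^{11}\rceil$ draws. For $a\notin J$, put $\hat p_a=0$. By Cauchy–Schwarz,

$$\mathbb E\sum_{a\in J}\sum_{x\text{ light}}|\hat p_a(x)-p_a(x)|\le\left(\frac{|J|L}{m\ell^{11}}\sum_{x\text{ light}}d_x\right)^{1/2}=O(\varepsilon/\sqrt\ell).$$

Put $t_x=\sum_a\hat p_a(x)$ and $r_x=\sum_{a\notin J}p_a(x)$. The function $(u,v)\mapsto u^2/v$ is 2-Lipschitz for the $\ell_1$ norm on the cone $|u|\le v$. So, uniformly in $a,b$, the light part of $\Delta_{ab}$ is within $o(\varepsilon)$ of

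$$\sum_{x\text{ light},\ t_x>0}\frac{(\hat p_a(x)-\hat p_b(x))^2}{t_x}\cdot\frac{t_x}{t_x+r_x}.\tag{9}$$

**Stage 4: estimate the rest.** Draw $\operatorname{Poi}(m)$ views from every sample. The heavy part of $W$ is

$$\sum_{x\text{ heavy}}d_xM_x+\tfrac12\operatorname{diag}\big(p_a(\text{heavy})\big).$$

Estimate the first term by $\frac1m\sum_{x\text{ heavy}}n_xT_x$ and the second by the observed counts divided by $m$. The bias is at most $\sum_{x\text{ heavy}}d_xe^{-md_x}\le Ne^{-\ell^3/2}$. Lemma C.1 with $h=0$, together with Chernoff bounds, shows that the operator norm error is $O(\sqrt{\ell/m}+\sqrt L/m)=o(\varepsilon)$ in probability.

For (9), let $n_x'\sim\operatorname{Poi}(mr_x)$ count the occurrences of $x$ from samples outside $J$. Put $\gamma_x=\omega\sqrt{mt_x}$. Let $h_x$ be given by Lemma 4.1 for the entire function $s\mapsto\Phi_{\gamma_x}(\omega\sqrt s)$. We estimate (9) by replacing $t_x/(t_x+r_x)$ with $h_x(n_x')$.

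*Variance.* Lemmas 4.1 and B.2 give $\mathbb Eh_x(n_x')^2=O(\ell^3L^{1-\eta})$. All these estimates are values of one quadratic form at the vectors $e_a-e_b$. Its matrix is $\sum_xh_x(n_x')\hat p(x)\hat p(x)^\top/t_x$, where $\hat p(x)=(\hat p_a(x))_a$. Given Stage 3, its mean squared Frobenius deviation is $O(\ell^3L^{1-\eta})\sum_{x\text{ light}}t_x^2$. For light $x$ we have $\mathbb Et_x^2=O(\ell^6/m^2)$, so this has expectation $O(\varepsilon^2\ell^{11}L^{-\eta})=o(\varepsilon^2)$.

*Bias.* Define $\psi(\mu)=\mu e^{-\sqrt\mu}$ for $\mu\le4$ and $\psi(\mu)=4e^{-2}$ for $\mu\ge4$. This is a concave nondecreasing majorant of $\mu e^{-\sqrt\mu}$. For $a\ne b$, let $u_x=\hat p_a(x)+\hat p_b(x)$, so that $u_x\le t_x$ and $\sum u_x\le2$. By Lemma B.2(a) and Jensen's inequality, the bias is at most

$$\frac12\sum_xu_xe^{-\omega\sqrt{mu_x}}\le\frac1{2m\omega^2}\sum_x\psi(m\omega^2u_x)\le\frac{\psi(z)}z,\qquad z=\frac{2m\omega^2}L.$$

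The function $\psi(z)/z$ is $e^{-\sqrt z}$ up to $4$ and $4e^{-2}/z$ afterwards. It equals $\varepsilon$ at $8c_{\rm ad}(\varepsilon)$, which is bounded away from zero under (1). Our $z$ exceeds that point by the fixed factor $(1+\tau)(1-\eta)$. So the bias is at most $(1-\tau')\varepsilon$ for a fixed $\tau'>0$, and all distances are estimated within $\varepsilon$.

The total number of draws is $(1+o(1))Nm+O(m\ell^{16})$, which is $(1+o(1))Nm$ because $N\ge\ell^{17}$. Stopping if $(1+\tau)Nm$ draws are reached adds $o(1)$ to the failure probability. Since $\tau$ is arbitrary, the theorem follows. ∎

## E Proof of Corollary 4.5

The hard instances have rank at most three, so $\sigma_{k+1}=0$ for $k\ge3$. On them, slack $\varepsilon$ means that $\|g_1-g_2\|_2^2$ estimates $\Delta_{12}$ within $\varepsilon$. This proves the first claim.

For the second, form $\hat W_k$ by keeping the positive eigenvalues among the $k$ largest of $\hat W$. Let $g_1,\dots,g_N\in\mathbb R^k$ have Gram matrix $\hat W_k$. Since $\|\hat W-W\|\le\varepsilon$, Weyl's inequality gives

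$$-\varepsilon I\preceq\hat W-\hat W_k\preceq(\sigma_{k+1}^2+\varepsilon)I.$$

For $v=e_a-e_b$ with $a\ne b$, we have $\|v\|_2^2=2$ and $|v^\top\hat Wv-\Delta_{ab}|\le\varepsilon$. Hence

$$\Delta_{ab}-2\sigma_{k+1}^2-3\varepsilon\le\|g_a-g_b\|_2^2\le\Delta_{ab}+3\varepsilon.\qquad∎$$
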